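# The price of label-wise decomposition in cautious label ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a cautious label ranker loses by seeing only the rank distribution of each label. We compare it with an oracle that knows the joint distribution of the ranking. Both may randomise, and both must order the same expected fraction $\gamma$ of the pairs of labels. With $k\ge3$ labels, the smallest achievable worst-case loss in correctness (pooled over the ordered pairs) lies between $(1-2/k)\Phi(\gamma)/\gamma$ and $\Phi(\gamma)/\gamma$, where $\Phi$ interpolates $\gamma-\frac23\gamma^2$ linearly between the points $\gamma=1,\frac12,\frac13,\dots$ The lower value is exact for $\gamma\ge\frac12$. For large $k$, the loss is therefore $1/3$ for complete rankings, $2/3$ at half completeness, and tends to $1$ as abstention grows. The upper bounds come from rules that use only expected ranks and solve one linear or quadratic programme.

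**Keywords.** Label ranking, label-wise decomposition, partial orders, minimax regret, Kendall's tau

## 1. Introduction

A distribution over the rankings of $k$ labels is too large to be estimated directly, so label ranking methods work with summaries of it. The label-wise decomposition [3] keeps the distribution of the rank of each label. It requires $k$ models, where pairwise methods require $k(k-1)/2$.

Destercke, Masson and Poss [8] combined this decomposition with probability sets in order to predict partial orders. Later work derives cautious rankings from label-wise models by constraint satisfaction [2], or rankings with ties by multi-output regression [15]. Partial orders are assessed by two measures from [5]. *Completeness* is the fraction of pairs that are ordered, and *correctness* is Kendall's tau computed on those pairs.

As noted in [8], Kendall's tau is not label-wise decomposable. The method is thus judged by a quantity that its input does not determine, even with unlimited data. In this paper, we ask how much correctness this costs at a given level of completeness, and whether abstaining reduces the cost.

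The earlier answers we know of concern complete rankings. By the inequality of Diaconis and Graham [9], the ranking that minimises the expected footrule is within a factor 2 of the optimal expected Kendall distance [10]. Sorting by expected rank is within a constant factor as well [6]. The closest result is Daniels' inequality between Kendall's tau and Spearman's rho [7], which implies that sorting by expected rank loses at most $2(k-2)/(3k)$ in tau. None of these results compares a label-wise prediction with the best *partial* order of the same completeness.

We determine the minimax loss for randomised predictions at every completeness $\gamma$. The value is exact for $\gamma\ge1/2$ and known within a factor $1-2/k$ for smaller $\gamma$. Its limit for large $k$ is shown in Table 1. In the worst case, abstention makes the decomposition more costly, because the oracle can keep reliable pairs that the rank distributions do not reveal.

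Table 1: Minimax loss in correctness as $k\to\infty$

| completeness $\gamma$ | 1 | 3/4 | 1/2 | 1/3 | 1/4 | 1/10 |
|---|---|---|---|---|---|---|
| loss | 1/3 | 4/9 | 2/3 | 7/9 | 5/6 | 14/15 |

Section 2 states the problem and the main theorem. Section 3 gives the lower bound, and Section 4 the rules that yield the upper bounds. Section 5 deals with probability sets and deterministic predictions. The longer proofs are in the appendices.

## 2. Problem setting

Let $\Lambda=\{\lambda_1,\dots,\lambda_k\}$ with $k\ge3$, and put
$$N=\frac{k(k-1)}2,\qquad \kappa=\frac{k-2}{3k}.$$
We fix an instance and denote by $P$ the distribution of its ranking $\sigma$, where $\sigma(i)$ is the rank of $\lambda_i$. The label-wise decomposition retains the matrix $p$ with entries $p_{ij}=P(\sigma(i)=j)$.

We identify a strict partial order with the skew-symmetric matrix $a$ such that $a_{ij}=1$ if $\lambda_i\succ\lambda_j$, and $a_{ij}=0$ if the two labels are incomparable. The *margin matrix* $b$ of $P$ is the expected matrix of the ranking:
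$$b_{ij}=P(\lambda_i\succ\lambda_j)-P(\lambda_j\succ\lambda_i).$$
For skew-symmetric matrices, we write
$$\langle x,y\rangle=\frac1N\sum_{i<j}x_{ij}y_{ij},\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_1=\frac1N\sum_{i<j}|x_{ij}|.$$

The completeness of $a$ is $\|a\|_1$. Its *net score* $\langle a,b\rangle$ is the expected number of concordant pairs minus that of discordant pairs, divided by $N$. For a random partial order $A$, drawn independently of the true ranking, we set
$$\operatorname{Comp}(A)=\mathbb E\|A\|_1,\qquad \operatorname{Corr}(A,P)=\frac{\mathbb E\langle A,b\rangle}{\operatorname{Comp}(A)}.$$
Correctness is thus pooled over the predicted pairs. For a deterministic prediction, it is the expectation of the measure used in [5, 8].

A *label-wise rule of completeness $\gamma$* maps every matrix $p$ to a random partial order $R(p)$ of completeness $\gamma$. No limit is placed on its computing time. The *price of label-wise decomposition* is
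$$\Pi_k(\gamma)=\inf_R\ \sup_P\ \sup_{A:\ \operatorname{Comp}(A)=\gamma}\big[\operatorname{Corr}(A,P)-\operatorname{Corr}(R(p),P)\big],$$
where the infimum runs over these rules. The oracle's prediction $A$ may depend on $P$.

**Example 1.** *Let $P$ be uniform on the 12 cyclic shifts of $\lambda_1\succ\dots\succ\lambda_{12}$. Then $p_{ij}=1/12$ for all $i,j$, while $b_{i,i+d}=1-d/6$. The ranking $\lambda_1\succ\dots\succ\lambda_{12}$ has correctness $5/18$. Cutting it into two mutually incomparable chains of six labels gives $11/18$, and three chains of four give $13/18$. Reversing all rankings leaves $p$ unchanged and turns $b$ into $-b$, so no label-wise rule can secure a positive correctness.*

Let $\Phi$ be the function on $(0,1]$ that satisfies
$$\Phi\Big(\frac1m\Big)=\frac1m-\frac2{3m^2},\qquad m=1,2,\dots,$$
and is affine between consecutive such points. With $\alpha=1/m$ and $\beta=1/(m+1)$, it coincides on $[\beta,\alpha]$ with
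$$\ell_m(z)=\rho_m z+\tfrac23\alpha\beta,\qquad \rho_m=1-\tfrac23(\alpha+\beta). \tag{1}$$
In particular, $\Phi=1/3$ on $[1/2,1]$, and $\rho_m\ge4/9$ for $m\ge2$.

**Theorem 1.** *For all $k\ge3$ and $\gamma\in(0,1]$,*
$$\Big(1-\frac2k\Big)\frac{\Phi(\gamma)}\gamma\ \le\ \Pi_k(\gamma)\ \le\ \frac{\Phi(\gamma)}\gamma .$$
*For $\gamma\ge1/2$, we have exactly $\Pi_k(\gamma)=(k-2)/(3k\gamma)$. The upper bounds are achieved by rules that use only the expected ranks and solve one linear or convex quadratic programme of polynomial size.*

## 3. What the label-wise decomposition discards

This section separates the part of $b$ that is determined by the expected ranks from the remainder. The splitting is classical in voting theory and in Hodge-theoretic ranking [17, 12].

For $t\in\mathbb R^k$, let $\nabla t$ be the matrix with entries $t_i-t_j$. For a skew-symmetric $x$ and a triple $T=\{i<j<l\}$, define
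$$s(x)_i=\frac1k\sum_jx_{ij},\qquad x^\circ=x-\nabla s(x),\qquad x_T=x_{ij}+x_{jl}+x_{li}.$$
We call a triple *odd* in a graph if it spans one or three edges. For a partial order, the graph in question is its comparability graph.

**Lemma 1.** *For all skew-symmetric $x,y$ and all $t\in\mathbb R^k$,*
$$\langle\nabla t,x^\circ\rangle=0,\qquad \langle x^\circ,y^\circ\rangle=\frac1{kN}\sum_Tx_Ty_T .$$
*If $a$ is a partial order, then $|a_T|=1$ for odd triples and $a_T=0$ for the others. Hence any average $y$ of partial orders satisfies $|y_T|\le1$ and $\|y^\circ\|^2\le\kappa$.*

The proof is in Appendix A. If $\mu_i=\sum_jj\,p_{ij}$ is the expected rank of $\lambda_i$, then
$$b=\nabla w+b^\circ,\qquad w_i=s(b)_i=\frac{k+1-2\mu_i}{k}. \tag{2}$$
A label-wise rule therefore knows $\nabla w$, but in general not $b^\circ$. In Example 1, $w=0$ and all the information is in $b^\circ$. Choosing the chains of that example at random gives the following bound, proved in Appendix B.

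**Proposition 1.** *Let $R$ be a random partial order of any completeness, and let $\gamma\in(0,1]$. There are a distribution $P$ with $p_{ij}=1/k$ for all $i,j$ and a random partial order $A$ of completeness $\gamma$ such that*
$$\mathbb E\langle R,b\rangle\le0,\qquad \mathbb E\langle A,b\rangle=(1-2/k)\,\Phi(\gamma).$$

It remains to show that this is essentially the worst case. This is not immediate: when $w\ne0$, the oracle can profit from both terms of (2), and a rule that simply follows $w$ can be harmed by $b^\circ$.

## 4. Cautious inference by optimisation

Both of our rules compute a fractional matrix and then round it. For $\theta\ge0$, define the map
$$T_\theta(d)=\operatorname{sgn}(d)\min\{1,(|d|-\theta)_+\},$$
which we apply to matrices entry by entry.

**Lemma 2.** *Let $x=T_\theta(\nabla v)$ satisfy $\|x\|_1\le\gamma$, with equality if $\theta>0$. Then $x$ is the mean of a random partial order of completeness $\gamma$.*

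*Proof.* Draw $U$ uniformly in $[0,1)$. If $\theta>0$, predict $\lambda_i\succ\lambda_j$ when $v_i-v_j>\theta+U$. This relation is a semiorder, as are the thresholded predictions of [4]. It has mean $x$ and completeness $\|x\|_1=\gamma$.

If $\theta=0$, predict $\lambda_i\succ\lambda_j$ when $\lfloor v_i+U\rfloor>\lfloor v_j+U\rfloor$. This ranking with ties has mean $x$ and completeness $\|x\|_1$. Breaking all its ties uniformly at random preserves the mean and raises the completeness to 1. Doing so with a suitable probability gives completeness $\gamma$. □

### 4.1. Completeness of at least one half

The first rule follows $w$ while penalising its own exposure to $b^\circ$. Let $Q_\gamma$ be the set of skew-symmetric matrices with entries in $[-1,1]$ and $\|x\|_1\le\gamma$.

> **Algorithm 1.** *Input:* $w$ and $\gamma$.
> 1. Find $x\in Q_\gamma$ maximising $\langle x,\nabla w\rangle-\frac12\|x^\circ\|^2$.
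> 2. Put $v=w+s(x)$, and let $\theta\ge0$ be the smallest number with $\|T_\theta(\nabla v)\|_1\le\gamma$.
> 3. Round $T_\theta(\nabla v)$ by Lemma 2.

Step 1 imposes no transitivity constraint. None is needed, since the optimum turns out to equal $T_\theta(\nabla v)$. The proof of this fact and of the next result is in Appendix C.

**Proposition 2.** *Let $R$ be the output of Algorithm 1, with $w$ given by (2). Every random partial order $A$ of completeness $\gamma$ satisfies $\mathbb E\langle A,b\rangle-\mathbb E\langle R,b\rangle\le\kappa$.*

**Example 2.** *Take $k=3$, expected ranks $(7/4,2,9/4)$ and $\gamma=5/6$. Then $w=(1/6,0,-1/6)$. The optimum is $x_{12}=x_{23}=3/4$ and $x_{13}=1$, with $v=(3/4,0,-3/4)$ and $\theta=0$. The rule predicts $\lambda_1\succ\lambda_2\succ\lambda_3$ with probability $1/2$. Otherwise it leaves one of the two adjacent pairs unordered, each with probability $1/4$.*

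### 4.2. Completeness below one half

For smaller $\gamma$, the bound $\kappa$ is too weak, and we must use the fact that the oracle orders few pairs. By Lemma 1, its gain from $b^\circ$ is limited by its number of odd triples. We bound this number by Zykov's symmetrisation [18], in the manner of Bollobás [1] and of Schelp and Thomason [13]. The statement is a variant of their results, and Appendix D gives a direct proof.

**Proposition 3.** *For every $m\ge1$, a graph with $k$ vertices and $e$ edges has at most $kN\,\ell_m(e/N)$ odd triples.*

We must also match the oracle's gain from $\nabla w$. A prediction with mean $\nabla t$ has no exposure to $b^\circ$, but such a prediction exists only if all entries of $\nabla t$ lie in $[-1,1]$. We measure the excess by
$$H(t)=\|\nabla t-T_0(\nabla t)\|_1=\frac1N\sum_{i<j}(|t_i-t_j|-1)_+ .$$
The next result is the main step of the paper. It replaces any partial order by a matrix $\nabla t$ of no larger 1-norm, and the excess $H(t)$ is absorbed without weakening the bound of Proposition 3. The proof, in Appendix E, uses Seidel switching [14].

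**Proposition 4.** *Let $m\ge2$ and let $a$ be a partial order. There is $t\in\mathbb R^k$ with $\|\nabla t\|_1\le\|a\|_1$ such that every margin matrix $b$ satisfies*
$$\langle a,b\rangle\le\ell_m(\|a\|_1)+\langle\nabla t,b\rangle-H(t).$$

Since $\langle\nabla t,b\rangle=\langle\nabla t,\nabla w\rangle$, the right-hand side depends on $b$ only through the expected ranks. This leads to a linear programme.

> **Algorithm 2.** *Input:* $w$ and $\gamma\le1/2$.
> 1. Find $t^*$ maximising $g(t)=\langle\nabla t,\nabla w\rangle-H(t)$ subject to $\|\nabla t\|_1\le\gamma$.
> 2. Round $T_0(\nabla t^*)$ by Lemma 2.

**Proposition 5.** *Let $R$ be the output of Algorithm 2, with $w$ given by (2). Every random partial order $A$ of completeness $\gamma$ satisfies*
$$\mathbb E\langle R,b\rangle\ \ge\ g(t^*)\ \ge\ \max\{0,\ \mathbb E\langle A,b\rangle-\Phi(\gamma)\}.$$

*Proof.* Since $|b_{ij}|\le1$, we have
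$$\mathbb E\langle R,b\rangle=\langle T_0(\nabla t^*),b\rangle\ge\langle\nabla t^*,b\rangle-H(t^*)=g(t^*)\ge g(0)=0.$$
Choose $m\ge2$ with $\gamma\in[1/(m+1),1/m]$. Apply Proposition 4 to each realisation of $A$, and let $\bar t$ be the mean of the resulting vectors. By convexity, $\|\nabla\bar t\|_1\le\gamma$. As $\ell_m$ is affine and $g$ is concave,
$$\mathbb E\langle A,b\rangle\le\ell_m(\gamma)+g(\bar t)\le\Phi(\gamma)+g(t^*).\qquad\square$$

*Proof of Theorem 1.* Divide the bounds of Propositions 1, 2 and 5 by $\gamma$. For $\gamma\ge1/2$, the lower and upper bounds agree because $(1-2/k)\Phi(\gamma)=\kappa$. □

## 5. Probability sets and deterministic predictions

In [8], the distribution $p_i$ is only known to lie in a set $\mathcal P_i$, and the prediction is a single partial order. We consider these two features in turn.

Our rules need only the lower and upper expected rank of each label under $\mathcal P_i$. The following result is proved in Appendix F.

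**Proposition 6.** *Assume that $p_i\in\mathcal P_i$ for all $i$, and that each interval of expected ranks has length at most $D$. Compute $w$ from the midpoints of these intervals. The loss in correctness is then at most $\kappa/\gamma+4D/k$ for Algorithm 1, and at most $\Phi(\gamma)/\gamma+4D/k$ for Algorithm 2.*

For complete rankings, randomisation matters. Under the cyclic shifts of its own reverse, a fixed ranking scores $-\kappa$ while the oracle scores $\kappa$. A deterministic rule therefore loses $2\kappa$ in the worst case, which is the extremal case of Daniels' inequality [7] and twice $\Pi_k(1)$.

At completeness $1/2$ or less, this advantage of randomisation vanishes as $k$ grows, provided that the prediction may be less complete than the oracle's. The proof is in Appendix G.

**Proposition 7.** *Let $\gamma\le1/2$ and $\eta=\sqrt{\ln k/(k-1)}$. For any expected ranks, there is a single partial order $r$ with $\|r\|_1\le\gamma+\eta$ such that*
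$$\mathbb E\langle A,b\rangle-\langle r,b\rangle\le\Phi(\gamma)+\eta$$
*for every $P$ with these expected ranks and every $A$ of completeness $\gamma$.*

Proposition 1 applies to predictions of any completeness, so the term $\Phi(\gamma)$ cannot be lowered as $k\to\infty$.

## 6. Conclusion

For randomised predictions and many labels, the worst-case price of label-wise decomposition is $\Phi(\gamma)/\gamma$ in correctness, and it rises from $1/3$ to $1$ as completeness falls. More data cannot remove it, since the lower bound holds when the rank distributions are known exactly. In this worst-case sense, the full rank distributions are also asymptotically no more useful than their means.

These guarantees range over all distributions, and we have not tested the rules on data. Algorithm 1 in particular may hedge on easy instances where hedging is unnecessary. We leave open the exact value of $\Pi_k(\gamma)$ for finite $k$ and $\gamma<1/2$, and the price for deterministic rules when $1/2<\gamma<1$.

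## Appendix A. Proof of Lemma 1

Since $\sum_js(x)_j=0$, every row of $x^\circ$ sums to zero. Hence $N\langle\nabla t,x^\circ\rangle=\sum_it_i\sum_jx^\circ_{ij}=0$.

Next, $\sum_l(y_{ij}+y_{jl}+y_{li})=k\,y^\circ_{ij}$, and the terms with $l\in\{i,j\}$ vanish. Collecting the coefficient of each $x_{ij}$ gives
$$\sum_Tx_Ty_T=k\sum_{i<j}x_{ij}y^\circ_{ij}=kN\langle x^\circ,y^\circ\rangle .$$

Let $a$ be a partial order. If two of the three terms of $a_T$ are equal and nonzero, transitivity forces the third to have the opposite sign. Thus $|a_T|\le1$. Moreover, $a_T$ has the parity of the number of comparable pairs in $T$. The last claim follows from $\binom k3/(kN)=\kappa$. □

## Appendix B. Proof of Proposition 1

For a ranking $c$, let $P_c$ be uniform on the $k$ cyclic shifts of $c$. All its rank distributions are uniform, so $w=0$. Reversing $c$ changes the sign of the margin matrix. We may therefore choose $c$ so that $\mathbb E\langle R,b\rangle\le0$. A cyclic shift preserves the cyclic orientation of each triple, so $b_T=c_T$ for all $T$.

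Cut $c$ into consecutive intervals, and let $a$ keep only the comparisons within each interval. A triple that meets three intervals has $a_T=0$. Any other triple has $a_T=c_T$. This is clear if it lies in one interval. If it meets two, the isolated label lies on the same side of the other two in $c$, so its two contributions to $c_T$ cancel. By Lemma 1, $\langle a,b\rangle$ equals $\kappa$ times the fraction of triples that meet at most two intervals.

Take as interval lengths the box sizes obtained by placing $k$ objects independently and uniformly in $m$ boxes. The completeness is then $1/m$, and the expected fraction above is
$$1-\Big(1-\frac1m\Big)\Big(1-\frac2m\Big)=3\,\Phi\Big(\frac1m\Big).$$
The net score is thus $3\kappa\Phi(1/m)=(1-2/k)\Phi(1/m)$. Mixing the constructions for $m$ and $m+1$ covers every $\gamma\in[1/(m+1),1/m]$. □

## Appendix C. Proof of Proposition 2

The optimality condition of Step 1 reads
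$$\langle y-x,\nabla w-x^\circ\rangle\le0\qquad\text{for all }y\in Q_\gamma. \tag{C.1}$$
Since $\nabla w-x^\circ=\nabla v-x$, it says that $x$ is the Euclidean projection of $\nabla v$ onto $Q_\gamma$. Dualising the constraint $\|x\|_1\le\gamma$ shows that this projection is $T_\theta(\nabla v)$, with $\theta$ as in Step 2. Moreover, $\|x\|_1=\gamma$ if $\theta>0$. Lemma 2 therefore applies, and $R$ has mean $x$ and completeness $\gamma$.

The mean $y$ of $A$ belongs to $Q_\gamma$. Using (2), (C.1), Lemma 1 and the inequality $\langle u,u'\rangle\le\frac14\|u+u'\|^2$, we obtain
$$\begin{aligned}
\langle y-x,b\rangle&=\langle y-x,\nabla w\rangle+\langle y-x,b^\circ\rangle\\
&\le\langle y^\circ-x^\circ,\ x^\circ+b^\circ\rangle\\
&\le\tfrac14\|y^\circ+b^\circ\|^2\le\kappa .\qquad\square
\end{aligned}$$

## Appendix D. Proof of Proposition 3

Write $o(G)$ for the number of odd triples of $G$. It suffices to prove the claim for a graph $G$ that maximises $f(G)=o(G)-k\rho_m\,e(G)$.

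*Reduction to cliques.* Suppose that $u$ and $v$ are adjacent and that some third vertex is adjacent to exactly one of them. Let $G_u$ be obtained by giving $v$ the same neighbours as $u$ outside $\{u,v\}$, and define $G_v$ symmetrically. Then $e(G_u)+e(G_v)=2e(G)$. The same identity holds for the number of odd triples containing at most one of $u,v$. All triples containing both are odd in $G_u$ and in $G_v$, while at least one is not odd in $G$. Hence $f(G_u)+f(G_v)>2f(G)$, a contradiction.

So $G$ is a disjoint union of cliques, of sizes $n_1,n_2,\dots$, and
$$o(G)=\sum_r\Big[\binom{n_r}2(k-n_r)+\binom{n_r}3\Big]=ke-\frac13\sum_r(n_r^3-n_r).$$
By (1), the claim becomes
$$\frac1k\sum_r(n_r^3-n_r)-(\alpha+\beta)\sum_rn_r(n_r-1)+\alpha\beta\,k(k-1)\ge0. \tag{D.1}$$

*Proof of (D.1).* If $m\ge2k$, then $(n_r+1)/k\ge\alpha+\beta$ for all $r$, and (D.1) follows term by term. Otherwise, put $q_r=n_r/k$. Since $\alpha+\beta-\alpha\beta=2/(m+1)$, the left-hand side of (D.1) equals
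$$k^2h(q)+\frac{2k}{m+1}-1,\qquad h(q)=\sum_rq_r(q_r-\alpha)(q_r-\beta).$$
As $2k\ge m+1$, it suffices to show that $h\ge0$ on the probability simplex.

Take a minimiser of $h$ with smallest support. When two coordinates vary with a fixed sum, $h$ is affine in their product. If two positive coordinates were different, this affine function would have an interior minimum and so be constant. Merging the two coordinates would then give a minimiser with smaller support. All positive coordinates are therefore equal to $1/n$ for some integer $n$, and $h=(1/n-\alpha)(1/n-\beta)\ge0$. □

## Appendix E. Proof of Proposition 4

Put $s=s(a)$ and $z=\|a\|_1=\|a\|^2$. By Lemma 1, $a_Tb_T\le a_T^2$ for every triple, so
$$\langle a,b\rangle\le\langle\nabla s,b\rangle+\|a^\circ\|^2,\qquad \|a^\circ\|^2=z-\|\nabla s\|^2. \tag{E.1}$$
Define
$$X=\max_{S\subseteq\{1,\dots,k\}}\Big(2k\sum_{i\in S}s_i-|S|(k-|S|)\Big).$$
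The empty set shows that $X\ge0$. We will use the identity
$$k\sum_{i\in S}s_i=\sum_{i\in S,\ j\notin S}a_{ij}. \tag{E.2}$$

*Step 1: $\|a^\circ\|^2\le\ell_m(z)-\rho_mX/N$.* Let $S$ attain $X$. In the comparability graph of $a$, exchange edges and non-edges between $S$ and its complement. Each triple contains zero or two such pairs, so the odd triples are unchanged.

If $e_S$ edges crossed the cut, the number of edges decreases by $2e_S-|S|(k-|S|)$. This is at least $X$ by (E.2). The claim follows from Lemma 1 and Proposition 3 applied to the new graph, since $\rho_m\ge0$.

*Step 2: $NH(s)\le X/4$.* Number the labels so that $s_1\ge\dots\ge s_k$. For $0\le h\le k$, let $W$ denote either $s_1+\dots+s_h$ or $-(s_k+\dots+s_{k+1-h})$. The second quantity equals $s_1+\dots+s_{k-h}$. By (E.2) and the definition of $X$,
$$W\le\frac{h(k-h)}k\qquad\text{and}\qquad W\le\frac{h(k-h)+X}{2k}.$$
Put $u_i=(2i-1)/k$, so that $h(k-h)/k=\sum_{i\le h}(1-u_i)$. For every $u\ge0$, we get
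$$W\le\frac{1+u}2\sum_{i\le h}(1-u_i)+\frac{(1-u)_+X}{2k}. \tag{E.3}$$
Indeed, for $u\le1$ this is the combination of the two bounds with weights $u$ and $1-u$. For $u>1$ it follows from the first bound.

Let $F=\{(i,j):s_i-s_{k+1-j}>1\}$, so that
$$NH(s)=\sum_{(i,j)\in F}(s_i-s_{k+1-j}-1).$$
Every row and every column of $F$ is an initial interval. For each fixed $j$, apply (E.3) with $u=u_j$ to the sum of the $s_i$. For each fixed $i$, apply it with $u=u_i$ to the sum of the $-s_{k+1-j}$. This gives
$$NH(s)\le\sum_{(i,j)\in F}\Big[\frac{(1+u_j)(1-u_i)+(1+u_i)(1-u_j)}2-1\Big]+\frac Xk\sum_{j=1}^k(1-u_j)_+ .$$
The bracket equals $-u_iu_j\le0$, and the last sum equals $\max_hh(k-h)/k\le k/4$. This proves Step 2.

Since $\rho_m\ge4/9>1/4$, the two steps yield
$$\|a^\circ\|^2+H(s)\le\ell_m(z). \tag{E.4}$$

*Step 3: choice of $t$.* Let $Z=\|\nabla s\|_1$. If $Z\le z$, take $t=s$. The proposition then follows from (E.1) and (E.4).

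If $Z>z$, take $t=cs$ with $c=z/Z<1$, so that $\|\nabla t\|_1=z$. Combining (E.1), with weight $c$, and the trivial bound $\langle a,b\rangle\le z$, with weight $1-c$, gives
$$\langle a,b\rangle\le z-c\|\nabla s\|^2+\langle\nabla t,b\rangle .$$
Since $(|d|-1)_+\le d^2/4$, we have $H(t)\le\frac c4\|\nabla s\|^2$. Also $\|\nabla s\|^2\ge Z^2$ by the Cauchy–Schwarz inequality. Hence
$$\langle a,b\rangle-\langle\nabla t,b\rangle+H(t)\le z-\tfrac34cZ^2\le z-\tfrac34z^2 .$$
Finally,
$$\ell_m(z)-z+\tfrac34z^2=\tfrac34z^2-\tfrac23(\alpha+\beta)z+\tfrac23\alpha\beta .$$
This quadratic is nonnegative, because its discriminant is nonpositive exactly when $2(2m+1)^2\le9m(m+1)$, that is, when $m^2+m\ge2$. □

## Appendix F. Proof of Proposition 6

The validity of the rounding in both algorithms does not depend on the input vector $w$. Let $\Delta=\nabla(s(b)-w)$. By (2), $|s(b)_i-w_i|\le D/k$, so all entries of $\Delta$ are at most $2D/k$ in absolute value.

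For Algorithm 1, the computation of Appendix C acquires the extra term $\langle y-x,\Delta\rangle$. This term is at most $4\gamma D/k$, since $\|y-x\|_1\le2\gamma$.

For Algorithm 2, replacing $s(b)$ by $w$ changes $g(t)$ by at most $2\gamma D/k$ at every feasible $t$. The computed solution is therefore within $4\gamma D/k$ of the optimum of the true objective, and the proof of Proposition 5 applies with this extra loss.

Dividing by $\gamma$ concludes both cases. □

## Appendix G. Proof of Proposition 7

We first find a solution of the programme in Algorithm 2 whose coordinates have at most two distinct fractional parts.

Let $t^*$ be optimal and let $n=\lfloor t^*+U\rfloor$ coordinatewise, with $U$ uniform in $[0,1)$. Each difference $n_i-n_j$ has mean $t^*_i-t^*_j$ and takes at most two values, which are consecutive integers. The functions $|d|$ and $(|d|-1)_+$ are affine between consecutive integers. Hence
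$$\mathbb E\|\nabla n\|_1=\|\nabla t^*\|_1,\qquad \mathbb E\,g(n)=g(t^*).$$

Among all distributions on the finitely many values of $n$, maximise the mean of $g$ subject to the mean of $\|\nabla n\|_1$ being at most $\gamma$. This linear programme has two constraints besides nonnegativity. It therefore has an optimum supported on at most two values $n'\le n''$, and $n''-n'\in\{0,1\}^k$. The corresponding mean $t=(1-\xi)n'+\xi n''$ is feasible by convexity and optimal by concavity.

All coordinates of $t$ lie in $\mathbb Z\cup(\mathbb Z+\xi)$, so
$$t_i>t_j>t_l\quad\Longrightarrow\quad t_i-t_l\ge1. \tag{G.1}$$
Independently for each pair with $t_i>t_j$, include $\lambda_i\succ\lambda_j$ with probability $\min\{1,t_i-t_j\}$. By (G.1), the resulting relation $r$ is always transitive. Its mean is $x=T_0(\nabla t)$.

For a fixed ranking $c$, the quantity $N\langle r-x,c\rangle$ is a sum of at most $N$ independent centred variables, each confined to an interval of length 1. By Hoeffding's inequality [11], the probability that $\langle r-x,c\rangle<-\eta$ is at most $e^{-2N\eta^2}=k^{-k}$. The same bound holds for the event $\|r\|_1>\|x\|_1+\eta$.

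Since $k!+1<k^k$, some realisation $r$ avoids all these events. It satisfies $\|r\|_1\le\gamma+\eta$. Every margin matrix is an average of rankings, so
$$\langle r,b\rangle\ge\langle x,b\rangle-\eta\ge g(t)-\eta$$
for every $P$ with the given expected ranks. Proposition 5 completes the proof. □

## References

[1] B. Bollobás. On complete subgraphs of different orders. *Mathematical Proceedings of the Cambridge Philosophical Society*, 79:19–24, 1976.

[2] Y.-C. Carranza-Alarcón, S. Messoudi, and S. Destercke. Cautious label-wise ranking with constraint satisfaction. In *IPMU*, 2020.

[3] W. Cheng and E. Hüllermeier. A nearest neighbor approach to label ranking based on generalized labelwise loss minimization. In *M-PREF*, 2013.

[4] W. Cheng, E. Hüllermeier, W. Waegeman, and V. Welker. Label ranking with partial abstention based on thresholded probabilistic models. In *Advances in Neural Information Processing Systems 25*, 2012.

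[5] W. Cheng, M. Rademaker, B. De Baets, and E. Hüllermeier. Predicting partial orders: ranking with abstention. In *ECML/PKDD*, pages 215–230, 2010.

[6] D. Coppersmith, L. Fleischer, and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *ACM Transactions on Algorithms*, 6(3), 2010.

[7] H. E. Daniels. Rank correlation and population models. *Journal of the Royal Statistical Society, Series B*, 12(2), 1950.

[8] S. Destercke, M.-H. Masson, and M. Poss. Cautious label ranking with label-wise decomposition. *European Journal of Operational Research*, 246(3):927–935, 2015.

[9] P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39(2):262–268, 1977.

[10] C. Dwork, R. Kumar, M. Naor, and D. Sivakumar. Rank aggregation methods for the Web. In *WWW*, pages 613–622, 2001.

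[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[12] X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127:203–244, 2011.

[13] R. H. Schelp and A. Thomason. A remark on the number of complete and empty subgraphs. *Combinatorics, Probability and Computing*, 7:217–219, 1998.

[14] J. J. Seidel. A survey of two-graphs. In *Colloquio Internazionale sulle Teorie Combinatorie*, volume I, pages 481–511, 1976.

[15] S. M. A. R. Thies, J. C. Alfaro, and V. Bengs. MORE-PLR: multi-output regression employed for partial label ranking. arXiv:2609.29386, 2026.

[17] W. S. Zwicker. The voters' paradox, spin, and the Borda count. *Mathematical Social Sciences*, 22:187–227, 1991.

[18] A. A. Zykov. On some properties of linear complexes. *Matematicheskii Sbornik*, 24(66):163–188, 1949.
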